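# Missing data and cluster graphs: the price of merging missingness indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

A missingness graph can be abstracted by grouping its variables into clusters. Scott, Valdano and Assaad proposed two such abstractions. The m-C-DMG keeps one missingness indicator per variable, and the cm-C-DMG merges the indicators of each cluster. We measure how far apart the two are. Suppose that the joint distribution is recoverable from an m-C-DMG with $k$ clusters, by one formula valid for all compatible graphs. How many clusters does a cm-C-DMG need?

If no edge joins two indicators, the worst case is $2^{\Theta(k)}$. If the joint distribution is unrestricted, and indicators may share latent causes only with one another and do not affect one another, the worst case is exactly $\lfloor e\,k!\rfloor-1$. If indicators may affect one another, there is no bound: for every $n\ge2$, some graph on $n$ variables has a recoverable m-C-DMG with two clusters, yet no two of its indicators can be merged. The lower bounds hold for every recovery method and every grouping of the indicators. The factorial and unbounded gaps also occur for a macro causal effect.

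## 1 Introduction

When data are missing not at random, what can be learned depends on assumptions about why values are missing. Missingness graphs express these assumptions [Mohan et al., 2013; Mohan and Pearl, 2014]. For a fully specified graph, there are general algorithms for recovering the joint distribution of the variables [Tian, 2016; Bhattacharya et al., 2019; Guo and Nabi, 2026]. There is also a complete criterion for recovering their distribution together with the indicators [Nabi et al., 2020].

A full graph is often too much to ask of a domain expert, and cluster graphs ask only for relations between groups of variables [Anand et al., 2023; Ferreira and Assaad, 2025]. For complete data, several classes of clusters are known to preserve the identifiability of causal effects [Tikka et al., 2023; Nykänen et al., 2026]. As Karvanen [2026] notes, these results do not cover missing data.

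Scott et al. [2026] brought missingness into cluster graphs through the m-C-DMG and the coarser cm-C-DMG. They separated the two using a marginal query. For the joint distribution, their Proposition 3 shows that their necessary condition holds in one abstraction exactly when it holds in the other, while their sufficient condition can be lost by merging. They introduce this proposition as an equivalence between the two abstractions for joint recoverability. Since it compares graphical conditions, it leaves open whether merging loses recoverability itself, and how much further detail would repair the loss.

We show that the equivalence fails already with four variables, and we determine how badly it can fail. Our measure is the number of clusters, which controls how many relations an expert must specify. Table 1 summarizes the results. The main one is the exact value in its third and fourth rows. Each lower bound comes from two models that produce identical data, so no sharper criterion or richer calculus can avoid it.

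**Table 1.** Worst-case number of clusters that a cm-C-DMG needs to recover the joint distribution, when an m-C-DMG needs at most $k$. Here $X$ denotes a substantive variable and $R,R'$ denote indicators.

| Edges at indicators, besides $X\to R$ | Further assumptions | Clusters needed | Result |
|---|---|---|---|
| none | none | $k$ suffice | Proposition 2 |
| $X\leftrightarrow R$ | none | between $2^{\lfloor (k-1)/3\rfloor}$ and $k\,4^{k-1}$ | Theorem 2 |
| $R\leftrightarrow R'$ | unrestricted joint distribution, blocks of at most $b$ indicators | exactly $\sum_{j=1}^{\min(k,b)}\frac{k!}{(k-j)!}$ | Theorem 1 |
| $R\leftrightarrow R'$ | unrestricted joint distribution | exactly $\lfloor e\,k!\rfloor-1$ | Theorem 1 |
| $R\to R'$ | none | unbounded for $k=2$ | Theorem 3 |

Section 2 fixes notation, and Section 3 defines the abstractions and their cost. Section 4 treats the joint distribution, and Section 5 treats macro causal effects. Section 6 discusses limitations and open questions. The proofs are in the Appendix.

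## 2 Background and preliminaries

The substantive variables $\mathbb V$ split into fully observed variables $\mathbb V_o$ and partially observed variables $\mathbb V_m$. Each $X\in\mathbb V_m$ has an indicator $R_X\in\{0,1\}$, and $X$ is recorded exactly when $R_X=0$. We write $R_B=\{R_X:X\in B\}$ and $\mathbb R=R_{\mathbb V_m}$. The *manifest distribution* consists of the probabilities

$$
\Pr(v_o,\;v_S,\;R_S=0,\;R_{\mathbb V_m\setminus S}=1),\qquad S\subseteq\mathbb V_m. \tag{1}
$$

The *joint distribution* is $\Pr(\mathbb V)$.

An *m-ADMG* is an acyclic directed mixed graph on $\mathbb V\cup\mathbb R$ with no edge directed from an indicator to a substantive variable. We leave the deterministic proxy vertices implicit.

A *model* of an m-ADMG is a structural causal model with an independent noise for each vertex and an independent latent variable for each bidirected edge. Substantive variables have arbitrary finite state spaces. We require all probabilities in (1) to be positive. A structural equation may ignore some of its arguments, so a model of a graph is also a model of any graph obtained by adding edges.

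We end with some terminology. Let $\mathrm{Pa}(R_B)$ be the set of substantive parents of the indicators in $R_B$. A nonempty set $B\subseteq\mathbb V_m$ is *linked* if $R_B$ is connected by bidirected edges within $R_B$. The *components* of a set $S\subseteq\mathbb V_m$ are its maximal linked subsets.

An m-ADMG is *R-confounded* if every edge at an indicator has the form $X\to R$ with $X\in\mathbb V$, or $R\leftrightarrow R'$ with $R,R'\in\mathbb R$. Its *blocks* are the components of $\mathbb V_m$. They correspond to the missingness-indicator blocks of Scott et al. [2026].

An m-ADMG is *unrestricted* if any two substantive variables are joined by a directed edge. Such a graph imposes no independence on the joint distribution, as in the setting of Guo and Nabi [2026].

## 3 Merging indicators in cluster graphs

Scott et al. [2026] merge indicators only along substantive clusters, and they list this as a limitation. We allow any grouping, so that our lower bounds do not depend on that choice.

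**Definition 1 (Abstraction).** An *abstraction* of an m-ADMG $\mathcal G$ consists of a partition of $\mathbb V$ into *clusters*, a partition of $\mathbb R$ into *groups*, and the resulting quotient graph. The quotient has a directed or bidirected edge between two parts, possibly equal, whenever $\mathcal G$ has such an edge between members of those parts.

- In an *m-C-DMG*, every group is a single indicator.
- In a *cm-C-DMG*, the groups are the nonempty sets $R_{C\cap\mathbb V_m}$, where $C$ ranges over the clusters.

### 3.1 Compatibility classes

An m-ADMG on $\mathbb V\cup\mathbb R$ is *compatible* with an abstraction if it has the same quotient graph.

Neither a bidirected edge nor an edge $X\to R$ with $X\in\mathbb V$ can create a directed cycle. Adding such edges to $\mathcal G$ therefore preserves compatibility, provided that their images already lie in the quotient. In particular, an indicator may *copy* the substantive parents and the bidirected neighbors, other than itself, of another indicator in its group.

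If $\mathcal G$ is R-confounded, the *closure* of an abstraction is the compatible graph obtained from $\mathcal G$ by adding every edge $X\to R$ and $R\leftrightarrow R'$ whose image lies in the quotient.

### 3.2 Recoverability semantics

**Definition 2 (Recoverability).** A query is *recoverable* in an abstraction if any two models of compatible graphs that have the same manifest distribution agree on the query. It is *graphwise recoverable* if this holds whenever the two models belong to the same compatible graph.

When no query is named, we mean the joint distribution.

An analyst who knows only the abstraction needs the first notion, and the sufficiency proofs of Scott et al. [2026] establish it. Their displayed definition is the second notion, and they raise the possibility that the two differ. Yvernes et al. [2025] study related distinctions for causal effects. We work with the first notion and return to the second in Proposition 3.

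**Definition 3 (Cluster numbers).** We write $\kappa_m(\mathcal G)$ for the least number of clusters in a recoverable m-C-DMG of $\mathcal G$, and $\kappa_{cm}(\mathcal G)$ for the least number in a recoverable cm-C-DMG.

If the joint distribution is recoverable in $\mathcal G$ itself, then $\kappa_m(\mathcal G)\le\kappa_{cm}(\mathcal G)\le|\mathbb V|$. Our lower bounds give a strong form of failure.

**Definition 4 (Blind abstraction).** An abstraction is *blind* if, for every $\varepsilon>0$, two models of compatible graphs have the same manifest distribution and have joint distributions at total variation distance greater than $1-\varepsilon$. We require both models to have binary variables and strictly positive $\Pr(\mathbb V,\mathbb R)$.

By the triangle inequality, any estimator based on a blind abstraction has worst-case expected total variation error at least $1/2$, at every sample size.

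## 4 Recovering the joint distribution

We begin with a tool for R-confounded graphs. Call a linked set $B$ *self-censoring* if $B\subseteq\mathrm{Pa}(R_B)$. For a single variable, this is the usual edge $X\to R_X$.

**Proposition 1 (Self-censoring sets).** Consider an abstraction of an R-confounded m-ADMG $\mathcal G$.

1. If its closure has no self-censoring set, the abstraction is recoverable.
2. If its closure has a self-censoring set and $\mathcal G$ is unrestricted, the abstraction is blind.

The proof adapts two standard techniques: factorization over bidirected components, as in Tian [2016], and the parity constructions of Shpitser and Pearl [2006].

Merging is harmless in the simplest case. This also follows from Theorems 1 and 2 of Scott et al. [2026].

**Proposition 2.** Suppose that every edge at an indicator has the form $X\to R$ with $X\in\mathbb V$. For any partition into clusters, the m-C-DMG is recoverable if and only if the cm-C-DMG is.

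Our main result gives the exact cost of merging once indicators share latent causes. For $k,b\ge1$, let

$$
N(k,b)=\sum_{j=1}^{\min(k,b)}\frac{k!}{(k-j)!}.
$$

This is the number of nonempty words of length at most $b$, over $k$ letters, in which no letter repeats.

**Theorem 1 (Exact price for confounded indicators).** Let $k,b\ge1$, and consider the unrestricted R-confounded m-ADMGs whose blocks have size at most $b$.

1. If such a graph has a recoverable m-C-DMG with $k$ clusters, then some refinement of its partition into at most $N(k,b)$ clusters gives a recoverable cm-C-DMG.
2. One such graph $\mathcal G_{k,b}$ has $\kappa_m=k$ and $\kappa_{cm}=N(k,b)$. Every abstraction of $\mathcal G_{k,b}$ with fewer than $N(k,b)$ groups is blind.

Without a bound on the block size, the worst case is therefore $N(k,k)=\lfloor e\,k!\rfloor-1$.

Confounding indicators in pairs can thus raise the number of clusters from $k$ to $k^2$. With larger blocks, the worst cases for $k=2,3,4,5,6$ are $4,15,64,325,1956$.

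The factorial comes from the way recovery proceeds. In each block, one finds a cluster that affects none of the block's indicators, removes that cluster's indicators, and repeats. Different blocks may require different orders of removal. An m-C-DMG keeps the blocks apart. In the worst case, a cm-C-DMG needs a separate cluster for every initial segment of every order.

**Example 1.** We borrow the public-health setting of Scott et al. [2026]. Let $Z_1,Z_2$ measure anxiety and depression, and let $X_1,X_2$ measure condom use and number of partners. All four are partially observed, and their joint distribution is unrestricted.

One questionnaire asks for $Z_1$ and $X_2$, and another asks for $X_1$ and $Z_2$. Items on the same questionnaire share a latent cause of nonresponse. Sexual behavior affects the reporting of anxiety, and mental health affects the reporting of condom use:

$$
R_{Z_1}\leftrightarrow R_{X_2},\qquad R_{X_1}\leftrightarrow R_{Z_2},\qquad X_1,X_2\to R_{Z_1},\qquad Z_1,Z_2\to R_{X_1}.
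$$

This is $\mathcal G_{2,2}$. In the m-C-DMG with clusters $\{Z_1,Z_2\}$ and $\{X_1,X_2\}$, we recover $\Pr(v)$ by dividing $\Pr(v,\mathbb R=0)$ by

$$
\begin{aligned}
&\Pr(R_{X_2}=0)\,\Pr(R_{Z_1}=0\mid x_1,x_2,\;R_{X_1}=R_{X_2}=R_{Z_2}=0)\\
\times\;&\Pr(R_{Z_2}=0)\,\Pr(R_{X_1}=0\mid z_1,z_2,\;R_{Z_1}=R_{Z_2}=R_{X_2}=0).
\end{aligned}
$$

Since $N(2,2)=4$, merging any two of the four indicators gives a blind abstraction.

The sufficient condition of Scott et al. [2026] excludes edges between indicators. Excluding those edges lowers the price, but it remains exponential.

**Theorem 2 (Exponential price without edges between indicators).** Consider the m-ADMGs in which no edge joins two indicators.

1. If such a graph has a recoverable m-C-DMG with $k$ clusters, then some refinement of its partition into at most $k\,4^{k-1}$ clusters gives a recoverable cm-C-DMG.
2. For every $\ell\ge1$, one such graph has $\kappa_m\le3\ell+1$, while all its abstractions with fewer than $2^\ell$ groups are blind. In particular, it has $\kappa_{cm}\ge2^\ell$.

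We now let indicators affect one another. For $n\ge2$, let $\mathcal H_n$ have partially observed variables $V_1,\dots,V_n$, indicators $R_1,\dots,R_n$, and edges

$$
V_i\to V_j\ \text{ and }\ R_i\to R_j\quad(i<j),\qquad\qquad V_i\to R_j\quad(i\text{ odd},\ j\text{ even}).
$$

This graph has no latent confounding. Let $\mathcal H'_n$ be obtained by adding $R_i\leftrightarrow R_{i+1}$ for every odd $i<n$.

**Theorem 3 (Unbounded price).** For every $n\ge2$, both $\mathcal H_n$ and $\mathcal H'_n$ have $\kappa_m=2$ and $\kappa_{cm}=n$. Every abstraction of either graph that merges two indicators is blind.

The next proposition describes what changes under the other semantics.

**Proposition 3 (Graphwise recoverability).** Theorems 1 and 2, and Theorem 3 for $\mathcal H'_n$, remain true when recoverability is replaced throughout by graphwise recoverability. In contrast, $\mathcal H_n$ has a graphwise recoverable cm-C-DMG with two clusters.

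All three gaps therefore occur under either semantics. Moreover, the two semantics are themselves far apart: a cm-C-DMG of $\mathcal H_n$ needs two clusters under one and $n$ under the other.

## 5 Recovering macro causal effects

A macro causal effect is the effect of one set of clusters on another. It can be recoverable when the joint distribution is not [Scott et al., 2026], so one might hope that merging is cheap for such effects. In the worst case it is not, even when treatment and outcome are always observed.

Given $\mathcal G$, form $\mathcal G^+$ by adding a fully observed treatment $T$ and a fully observed outcome $O$. Add the edge $T\to O$, edges from every old substantive variable to $T$ and $O$, and edges from $T$ and $O$ to every indicator. When $T$ and $O$ take values in $\{-1,1\}$, write

$$
\Delta=\Pr(O=1\mid do(T=1))-\Pr(O=1\mid do(T=-1)).
$$

**Theorem 4 (Price for a macro causal effect).** Let $(\mathcal G,K,N)$ be either $(\mathcal G_{k,b},\,k+2,\,N(k,b))$ or $(\mathcal H'_n,\,4,\,n)$.

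1. The effect $\Pr(o\mid do(t))$ is recoverable in an m-C-DMG of $\mathcal G^+$ with $K$ clusters, two of which are $\{T\}$ and $\{O\}$.
2. For every abstraction of $\mathcal G^+$ with fewer than $N$ groups and every $\beta\in(0,1)$, some compatible graph has two models with the same manifest distribution, one with $\Delta=0$ and one with $\Delta=\beta^2$.

In the first model, the association between treatment and outcome is due entirely to confounding. In the second, the treatment is randomized and the association is entirely causal. After merging, the data cannot distinguish no effect from an effect arbitrarily close to the largest possible.

## 6 Discussion

The two abstractions of Scott et al. [2026] satisfy the same necessary condition for joint recoverability, but they can need very different numbers of clusters. For the classes in Theorems 1 and 2, the proofs give explicit rules for splitting clusters before their indicators are merged. When indicators affect one another, it may be necessary to keep every indicator separate. Arbitrary groupings of indicators do not improve any of the lower bounds.

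These are worst-case results. The constructions use dense graphs and specially chosen distributions, and they do not address generic parameters or parametric models. The upper bound in Theorem 1 assumes an unrestricted joint distribution. Theorem 4 gives only lower bounds, and its construction lets treatment and outcome affect missingness.

Three questions remain open. The first is the base of the exponential in Theorem 2, which lies between $2^{1/3}$ and $4$. The second is whether $\kappa_{cm}$ is bounded by a function of $\kappa_m$ for all graphs without directed edges between indicators. The third is whether the graphwise price is unbounded in the absence of latent confounding.

## Appendix A: Proofs

### A.1 Indistinguishable models

Most of our lower bounds use one family of distributions. Let every substantive variable take values in $\{-1,1\}$, and put $s_X=(-1)^{R_X}$. Given $A\subseteq\mathbb V$ and a nonempty set $B\subseteq A\cap\mathbb V_m$, define

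$$
\chi=\prod_{X\in A}X,\qquad \rho=\prod_{X\in B}s_X.
$$

For $\theta\in(-1,1)$, let

$$
P_\theta(v,r)=2^{-|\mathbb V|-|\mathbb R|}\,(1+\theta\chi)(1-\theta\chi\rho). \tag{2}
$$

**Lemma 1.** The distributions $P_\theta$ and $P_{-\theta}$ are strictly positive and have the same manifest distribution. Their marginals on $\mathbb V$ are at total variation distance $|\theta|$. An m-ADMG has a model generating $P_\theta$, for every $\theta$, in each of the following cases.

- **(a)** $A=B$ is a self-censoring set, one of whose members is a child of all the others.
- **(b)** $A=B=\{X\}$, and $X\leftrightarrow R_X$.
- **(c)** $A=B=\{X\}$, and there is $Y\ne X$ with $X\to R_Y\to R_X$ and $R_Y\leftrightarrow R_X$.
- **(d)** $A=\{W,X,Y,Z\}$ and $B=\{W,X\}$, and the graph contains
$$
X\leftrightarrow R_W\leftrightarrow Z\leftrightarrow R_X,\qquad W,X,Z\to Y,\qquad W,Y\to R_X.
$$

Consequently, an abstraction is blind if some compatible graph contains one of these configurations.

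Nonrecoverability when $X$ is adjacent to $R_X$ is classical [Mohan and Pearl, 2014]. Case (c) is an analogue, with an indicator as mediator, of the extended self-censoring structure of Karvanen [2026].

*Proof.* Both factors in (2) are positive. Summing over $r$ gives $P_\theta(v)=2^{-|\mathbb V|}(1+\theta\chi)$. This shows that $P_\theta$ is a distribution and gives the stated distance. Next,

$$
(1+\theta\chi)(1-\theta\chi\rho)=1-\theta^2\rho+\theta\chi(1-\rho).
$$

If $R_B=0$, then $\rho=1$ and the last term vanishes. Otherwise some variable in $B\subseteq A$ is missing, and summing over it cancels the last term. The manifest distribution therefore depends only on $\theta^2$.

We now construct the models. Let $\xi$ be an independent sign with mean $-\theta$. Unless stated otherwise, latent variables are independent uniform signs, and vertices not mentioned are independent and uniform. It suffices to check three properties:

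- the marginal on $\mathbb V$ is $2^{-|\mathbb V|}(1+\theta\chi)$;
- $\rho=\xi\chi$;
- given $\mathbb V$ and $\xi$, all indicators except one member of $R_B$ are independent and uniform.

**(a)** Give the member of $B$ that is a child of all the others the conditional distribution $(1+\theta\chi)/2$. For each $X\in B$, choose $h(X)\in B$ with $X\to R_{h(X)}$. Take a spanning tree of bidirected edges on $R_B$, with root $R_{X_0}$ and a latent sign $U_f$ on each edge $f$. For $Y\in B$, put

$$
S_Y=\prod_{f\ni R_Y}U_f\prod_{X\in B:\,h(X)=Y}X.
$$

Set $s_Y=S_Y$ for $Y\ne X_0$, and $s_{X_0}=\xi S_{X_0}$. In the product of all the $S_Y$, each $U_f$ occurs twice and each $X\in B$ occurs once. Hence $\rho=\xi\chi$. For fixed $v$, the map from $(U_f)$ to $(S_Y)_{Y\ne X_0}$ is a bijection, as one sees by solving from the leaves toward the root. This gives the third property.

**(b)** Let the latent sign $U$ have mean $\theta$. Set $X=U$ and $s_X=\xi U$.

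**(c)** Let $X$ have mean $\theta$, and let $U$ be the latent sign on $R_Y\leftrightarrow R_X$. Set $s_Y=UX$ and $s_X=\xi Us_Y$. Then $s_X=\xi X$, and $s_Y$ is uniform given $\mathbb V$ and $\xi$.

**(d)** Let $U_1,U_2,U_3$ lie on the three bidirected edges, in the order displayed. Set

$$
X=U_1,\qquad s_W=U_1U_2,\qquad Z=U_2U_3,\qquad s_X=\xi U_3WY.
$$

Give $Y$ the conditional distribution $(1+\theta\chi)/2$ given $W,X,Z$. The signs $W,X,Z,s_W$ are independent and uniform, which gives the first and third properties. Finally, $\rho=\xi U_1U_2U_3WY=\xi\chi$. ∎

### A.2 Proof of Proposition 1

Part 2 follows from Lemma 1(a). The closure is compatible, and in an unrestricted graph the topologically last member of $B$ is a child of all the others.

For part 1, take linked sets and parents in the closure. In any compatible graph, every edge at an indicator is an edge of the closure. Fix a model of such a graph and put

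$$
q_S(v)=\Pr(R_S=0\mid v)>0,\qquad q_\varnothing=1.
$$

The noises and latent variables entering the indicators are independent of $\mathbb V$. Different components of $S$ use disjoint sets of them. Thus $q_S$ depends only on the values of $\mathrm{Pa}(R_S)$, and it is the product of $q_B$ over the components $B$ of $S$.

We prove the following claim by induction on $|B|$.

> If $B$ is a component of $S\subseteq\mathbb V_m$ and $\mathrm{Pa}(R_B)\subseteq S\cup\mathbb V_o$, then $q_B$ is given by a functional of the manifest distribution that depends only on the closure.

Since $B$ is not self-censoring, we may choose $X\in B\setminus\mathrm{Pa}(R_B)$. Put $S'=S\setminus\{X\}$. Then

$$
\frac{q_B(v)}{q_{B\setminus\{X\}}(v)}=\frac{q_S(v)}{q_{S'}(v)}=\Pr(R_X=0\mid v,\;R_{S'}=0).
$$

The left side depends only on $\mathrm{Pa}(R_B)$. Averaging over the other variables gives

$$
q_B(v)=q_{B\setminus\{X\}}(v)\,\Pr\bigl(R_X=0\mid v_{\mathrm{Pa}(R_B)},\;R_{S'}=0\bigr).
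$$

The last factor is observable because $\mathrm{Pa}(R_B)\subseteq S'\cup\mathbb V_o$. Each component of $B\setminus\{X\}$ is a component of $S'$ and satisfies the hypothesis of the claim. This completes the induction, including the case $|B|=1$.

Taking $S=\mathbb V_m$ recovers $q_B$ for every block, and hence $q_{\mathbb V_m}$. Finally, $\Pr(v)=\Pr(v,\mathbb R=0)/q_{\mathbb V_m}(v)$. ∎

### A.3 Proof of Proposition 2

In both closures, the linked sets are singletons. If $\mathcal G$ has an edge $X\to R_Y$ with $X$ and $Y$ in the same cluster, both closures contain $Y\to R_Y$. Both abstractions are then blind by Lemma 1(a). Otherwise neither closure has a self-censoring set, and both abstractions are recoverable by Proposition 1. ∎

### A.4 Proof of Theorem 1

**Upper bound.** Number the clusters $1,\dots,k$, and call the number $c(X)$ of the cluster containing $X$ its *color*. The closure of the m-C-DMG has the same linked sets as $\mathcal G$. In the closure, the parents of $R_B$ are all variables that share a color with a parent of $R_B$ in $\mathcal G$. Proposition 1(2) therefore gives the following property of $\mathcal G$.

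> (∗) Every linked set $B$ contains a color that does not occur in $\mathrm{Pa}(R_B)$.

We assign a word $w(X)$ to each variable. The procedure resembles the construction of an elimination forest from a centered coloring [Nešetřil and Ossona de Mendez, 2006].

A call takes a linked set $B$ and a word $u$, and does the following.

1. Choose a color $a$ for $B$ as in (∗).
2. Assign the word $ua$ to all members of $B$ of color $a$.
3. Make a call with the word $ua$ on each component of the rest of $B$.

Start with one call on each block, using the empty word. Give each fully observed variable $X$ the one-letter word $c(X)$.

By induction, in every call no letter of $u$ is the color of a variable in $B\cup\mathrm{Pa}(R_B)$, and $|u|+|B|\le b$. Each assigned word thus has distinct letters and length at most $b$, and it ends in the color of its variable. Partitioning the variables by their words gives a refinement with at most $N(k,b)$ clusters. The words have two further properties.

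- **(P1)** If $R_X\leftrightarrow R_Y$, then one of $w(X),w(Y)$ is a prefix of the other, with equality allowed. Indeed, $X$ and $Y$ remain in the same call until one of them receives a word.
- **(P2)** If $X\to R_Y$, then $c(X)$ does not occur in $w(Y)$. This follows from the invariant and the choice of $a$.

The conclusions of (P1) and (P2) depend only on the words of $X$ and $Y$. Both properties therefore also hold in the closure of the refined cm-C-DMG.

Let $B$ be linked in that closure, and choose $X\in B$ with a shortest word. Suppose that $Y,Y'\in B$ have adjacent indicators and that $w(X)$ is a prefix of $w(Y)$. By (P1) and the minimality of $|w(X)|$, it is also a prefix of $w(Y')$. Since $B$ is linked, $w(X)$ is a prefix of every word in $B$.

Thus $c(X)$ occurs in every word in $B$, and (P2) gives $X\notin\mathrm{Pa}(R_B)$. The closure has no self-censoring set, so the refined cm-C-DMG is recoverable by Proposition 1(1).

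**The extremal graph.** Let $d=\min(k,b)$. For each word $\sigma=\sigma_1\cdots\sigma_d$ with distinct letters in $\{1,\dots,k\}$, create partially observed variables $X_{\sigma,1},\dots,X_{\sigma,d}$. Define

$$
c(X_{\sigma,i})=\sigma_i,\qquad w(X_{\sigma,i})=\sigma_1\cdots\sigma_i.
$$

Exactly $N(k,b)$ different words occur. The graph $\mathcal G_{k,b}$ has the following edges:

- a complete directed acyclic graph on the substantive variables, in any order;
- a path $R_{X_{\sigma,1}}\leftrightarrow\cdots\leftrightarrow R_{X_{\sigma,d}}$ for each $\sigma$;
- an edge $X\to R_Y$ exactly when $c(X)$ does not occur in $w(Y)$.

This graph is unrestricted and R-confounded, and its blocks have size $d\le b$.

Cluster the variables by color. The closure of this m-C-DMG is $\mathcal G_{k,b}$ itself. A linked set has the form $\{X_{\sigma,i},\dots,X_{\sigma,j}\}$. The color $\sigma_i$ occurs in all its words, so $X_{\sigma,i}$ is a parent of none of its indicators. Proposition 1(1) gives $\kappa_m\le k$.

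**Lower bound.** Take any abstraction with fewer than $N(k,b)$ groups. Some group contains $R_X$ and $R_Y$ with $w(X)\ne w(Y)$. Write $X=X_{\sigma,i}$ and $Y=X_{\tau,j}$.

Suppose first that one word is a proper prefix of the other, say $w(X)$ of $w(Y)$. Then $c(Y)$ does not occur in $w(X)$, so $Y\to R_X$. Copying this edge gives a compatible graph with $Y\to R_Y$.

Otherwise the words first differ at a position $p\le\min(i,j)$. Let $u$ be their common prefix of length $p-1$. Let $R_X$ copy all parents and bidirected neighbors of $R_Y$, and put

$$
B=\{X_{\sigma,p},\dots,X_{\sigma,i}\}\cup\{X_{\tau,p},\dots,X_{\tau,j-1}\}.
$$

If $j=p$, the second set is empty. If $j>p$, the copied edge $R_X\leftrightarrow R_{X_{\tau,j-1}}$ joins it to the first. In both cases $B$ is linked.

The set $\mathrm{Pa}(R_B)$ contains all parents of $R_{X_{\sigma,p}}$. It also contains all parents of $R_{X_{\tau,p}}$, directly if $j>p$ and through copying if $j=p$. Every color in $B$ lies outside $u$. Since $\sigma_p\ne\tau_p$, each such color is absent from at least one of $u\sigma_p$ and $u\tau_p$. Hence $B\subseteq\mathrm{Pa}(R_B)$.

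In either case, a compatible graph has a self-censoring set, and Lemma 1(a) shows that the abstraction is blind.

A cm-C-DMG has at most as many groups as clusters. Together with the upper bound, this gives $\kappa_{cm}=N(k,b)$. Since $N(k,b)$ is strictly increasing in $k$, the upper bound also rules out $\kappa_m<k$.

Finally, $N(k,k)+1=\sum_{i=0}^k k!/i!$. This integer differs from $e\,k!$ by $\sum_{i>k}k!/i!\in(0,1)$, so $N(k,k)=\lfloor e\,k!\rfloor-1$. ∎

### A.5 Proof of Theorem 2

**Upper bound.** Define the *type* of $X\in\mathbb V_m$ as the triple consisting of its cluster, the set of clusters with a directed edge to $R_X$, and the set of clusters with a bidirected edge to $R_X$. For a fully observed variable, take both sets to be empty.

Neither set contains the cluster of $X$. Otherwise a compatible graph would contain $X\to R_X$ or $X\leftrightarrow R_X$, and Lemma 1 would contradict recoverability. There are thus at most $k\,4^{k-1}$ types. Partition $\mathbb V$ by type.

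Let $\mathcal G'$ be compatible with the resulting cm-C-DMG. Its substantive part has the same quotient as that of $\mathcal G$ under the refined partition, and hence under the original partition. Indicators in the same group have identical edges in the original m-C-DMG. Every edge of $\mathcal G'$ at an indicator therefore maps to an edge of that m-C-DMG.

Add to $\mathcal G'$ all edges of $\mathcal G$ at indicators. No directed cycle appears, because indicators have no children. The resulting graph is compatible with the original m-C-DMG. Thus every model allowed by the refined cm-C-DMG is allowed by the original m-C-DMG, and recoverability transfers.

**The construction.** Take partially observed variables $W_a$ for $a\in\{0,1\}^\ell$. For each $i\in\{1,\dots,\ell\}$, take a partially observed variable $X_i$ and fully observed variables $Y_i,Z_i$. For all $a$ and $i$, include the edges

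$$
W_a,X_i,Z_i\to Y_i,\qquad W_a,Y_i\to R_{X_i},\qquad Z_i\leftrightarrow R_{X_i},
$$

$$
R_{W_a}\leftrightarrow Z_i\ \text{ if }a_i=0,\qquad R_{W_a}\leftrightarrow X_i\ \text{ if }a_i=1.
$$

**Recovery with $3\ell+1$ clusters.** Put all the $W_a$ in one cluster $W$, and keep the other variables as singletons. Every graph compatible with this m-C-DMG is a subgraph of the graph just defined. In any of its models,

$$
\Pr(v)=\Pr(w)\prod_{i=1}^{\ell}\Pr(x_i)\Pr(z_i)\Pr(y_i\mid w,x_i,z_i).
$$

It suffices to recover $\Pr(w,x_i,y_i,z_i)$ for each $i$. Fix $i$ and drop it from the notation. Let $R^0$ and $R^1$ collect the indicators $R_{W_a}$ with $a_i=0$ and $a_i=1$, respectively.

Consider four families of noises and latent variables:

- those in the equations for $W$;
- the noise of $Y$;
- those in the equations for $X$ and $R^1$;
- those in the equations for $Z$, $R^0$ and $R_X$.

These families are disjoint. Conditioning on $(w,x,y,z)$ places a separate constraint on each, so they remain independent. The constraints on the last two are just $X=x$ and $Z=z$. Hence

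$$
\Pr(r^1,r^0,r_X\mid w,x,y,z)=\Pr(r^1\mid x)\;g(r^0,r_X\mid w,y,z)
$$

for a kernel $g$ with $\sum_{r_X}g(r^0,r_X\mid w,y,z)=\Pr(r^0\mid z)$. This factorization gives $R^1\perp R_X\mid X$ and $R_X\perp X\mid W,Y,Z,R_W$. It follows that

$$
\begin{aligned}
\Pr(R_W=0,R_X=0\mid w,x,y,z)={}&\Pr(R^1=0\mid x,R_X=0)\,\Pr(R^0=0\mid z)\\
&\times\Pr(R_X=0\mid w,y,z,R_W=0).
\end{aligned}
$$

All three factors are positive and observable. Dividing $\Pr(w,x,y,z,R_W=0,R_X=0)$ by their product recovers $\Pr(w,x,y,z)$.

**Lower bound.** With fewer than $2^\ell$ groups, two distinct indicators $R_{W_a}$ and $R_{W_{a'}}$ share a group. After exchanging their names if necessary, there is $i$ with $a_i=0$ and $a'_i=1$. Let $R_{W_a}$ copy the bidirected edge to $X_i$. The resulting compatible graph contains configuration (d) of Lemma 1 on $W_a,X_i,Y_i,Z_i$. ∎

### A.6 Proof of Theorem 3

We first record a form of sequential inverse probability weighting, in the spirit of Robins et al. [1995].

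**Lemma 2.** Let $\mathbb V_m$ be the disjoint union of $A$ and $B$, and fix an order $R_1,\dots,R_n$ of the indicators. Suppose that

$$
\mathbb R\perp B\mid A,\mathbb V_o,\qquad R_j\perp\mathbb V_m\mid\mathbb V_o,R_{<j}\quad\text{for every }R_j\in R_A. \tag{3}
$$

Then $\Pr(v)=\Pr(v_A,v_o)\Pr(v_B\mid v_A,v_o,\mathbb R=0)$, where

$$
\Pr(v_A,v_o)=\sum_{r:\,r_A=0}\frac{\Pr(v_A,v_o,r)}{\prod_{R_j\in R_A}\Pr(R_j=0\mid v_o,r_{<j})}. \tag{4}
$$

*Proof.* The first identity follows from the first independence in (3). All terms on the right of (4) are observable, and the denominators are positive because the probabilities in (1) are.

Expand $\Pr(r\mid v_A,v_o)$ by the chain rule. By (3), the factors for $R_j\in R_A$ can be taken to be those in the denominator. For the other factors, use any conditional distribution on histories of probability zero. After cancellation, the remaining factors sum to one, by summing from the last indicator to the first. ∎

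We now prove the theorem.

**Recovery with two clusters.** Let $A$ contain the variables of odd index and $B$ those of even index. Consider any graph compatible with the corresponding m-C-DMG of $\mathcal H_n$ or $\mathcal H'_n$. Its edges between indicators are the original ones.

The indicators are functions of $A$ and of exogenous variables independent of $\mathbb V$. This gives the first independence in (3). For odd $j$, the indicator $R_j$ depends only on $R_{<j}$, its own noise, and possibly a latent variable shared with $R_{j+1}$. The last two are jointly independent of $(\mathbb V,R_{<j})$, which gives the second independence.

Lemma 2 thus applies with the same order in every compatible graph, so $\kappa_m\le2$. With a single cluster, some compatible graph contains $V_2\to R_2$. Hence $\kappa_m=2$.

For the lower bound, suppose that $R_i$ and $R_j$ share a group, with $i<j$.

**Indices of different parity.** The odd indicator can copy its own variable as a parent from the even indicator. Lemma 1(a) applies.

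**Equal parity in $\mathcal H'_n$.** If both indices are odd, let $R_j$ copy the edge $R_i\leftrightarrow R_{i+1}$. The graph then contains

$$
V_j\to R_{i+1}\to R_j,\qquad R_{i+1}\leftrightarrow R_j.
$$

If both are even, let $R_i$ copy the edge $R_j\leftrightarrow R_{j-1}$. The graph then contains

$$
V_{j-1}\to R_i\to R_{j-1},\qquad R_i\leftrightarrow R_{j-1}.
$$

Lemma 1(c) applies in both cases.

**Equal parity in $\mathcal H_n$.** Exchange the positions of $R_i$ and $R_j$ in the complete directed acyclic graph on the indicators. This gives another compatible graph, in which the edge $R_i\to R_{i+1}$ is reversed.

Among $V_i$ and $V_{i+1}$, let $X$ have odd index and $Y$ even index. Both graphs contain $X\to R_Y$. One contains $R_Y\to R_X$, and the other contains $R_X\to R_Y$.

Make all vertices other than $X,R_X,R_Y$ binary, independent and uniform. For $0<\eta<1$, define $P$ by $R_X\perp X\mid R_Y$ and

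$$
P(R_Y=1)=\eta,\qquad P\bigl(X=(-1)^{R_Y}\mid R_Y\bigr)=1-\eta,
$$

$$
P(R_X=0\mid R_Y=0)=\eta^2,\qquad P(R_X=0\mid R_Y=1)=\tfrac12.
$$

This distribution is generated by $X\to R_Y\to R_X$. Define $P'$ by

$$
P'(x,r_Y,R_X=0)=P(x,r_Y,R_X=0),
$$

$$
P'(x,r_Y,R_X=1)=P(x\mid R_X=0)\,P(r_Y,R_X=1).
$$

Under $P'$, the variables $X$ and $R_X$ are independent, so $P'$ is generated by $X\to R_Y\leftarrow R_X$. Both distributions are strictly positive, and they have the same manifest distribution. As $\eta\to0$,

$$
P(X=1)=(1-\eta)^2+\eta^2\to1,\qquad
P'(X=1)=\frac{(1-\eta)^2\eta^2+\eta^2/2}{(1-\eta)\eta^2+\eta/2}\to0.
$$

The abstraction is therefore blind.

In either graph, every cm-C-DMG with fewer than $n$ clusters merges two indicators. The partition into singletons is recoverable by the first part of the proof. Hence $\kappa_{cm}=n$. ∎

### A.7 Proof of Proposition 3

Recoverability implies graphwise recoverability, so all the explicit recovery results remain valid. The lower bounds in Theorems 1 and 2, and in Theorem 3 for $\mathcal H'_n$, use two models of a single compatible graph. They also remain valid.

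The upper bound in Theorem 1 uses its hypothesis only to exclude a self-censoring set from the closure. Graphwise recoverability suffices for this, by Lemma 1(a). It likewise suffices for the count of types in Theorem 2. In that proof, each graph compatible with the refined cm-C-DMG is a subgraph of one compatible with the m-C-DMG, so graphwise recoverability transfers.

Finally, consider the cm-C-DMG of $\mathcal H_n$ with the odd cluster $A$ and the even cluster $B$. A compatible graph has no bidirected edges. Its indicators in $R_A$ have no substantive parents, and those in $R_B$ have substantive parents only in $A$. Thus (3) holds for a topological order of that graph's indicators, and Lemma 2 gives a recovery formula for that graph. ∎

### A.8 Proof of Theorem 4

In this proof, $\mathbb V$ denotes the substantive variables of $\mathcal G$, without $T$ and $O$.

**Recovery.** Add the clusters $\{T\}$ and $\{O\}$ to the partition used for $\mathcal G$. For $\mathcal G_{k,b}$, adding fully observed parents creates no self-censoring set, so Proposition 1 recovers the joint distribution. For $\mathcal H'_n$, the argument in Section A.6 gives (3) with fully observed variables $T,O$, so Lemma 2 recovers it.

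No compatible graph has a bidirected edge at a substantive variable. In each of them, $\mathbb V$ contains all parents of $T$ and none of its descendants. Hence

$$
\Pr(o\mid do(t))=\sum_v\Pr(o\mid t,v)\Pr(v). \tag{5}
$$

**Lower bound.** Suppose that there are fewer than $N$ groups. The lower bounds in Sections A.4 and A.6 obtain configuration (a) or (c) of Lemma 1 solely by copying edges within a group. The same copies give a graph compatible with the abstraction of $\mathcal G^+$.

In these two configurations, latent variables enter only the indicators. The parameter $\theta$ enters the indicator equations only through the mean of $\xi$. Since $T$ and $O$ are parents of every indicator, this mean may depend on $(t,o)$. Since the substantive graph is complete, it can generate any distribution of $(\mathbb V,T,O)$. Therefore, for any function $\theta:\{-1,1\}^2\to(-1,1)$, the compatible graph has a model with distribution

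$$
\Pr(v,t,o,r)=\frac{1+\beta^2to}{4}\,P_{\theta(t,o)}(v,r).
$$

Choose

$$
\theta_1(t,o)=\frac{\beta(t+o)}{1+\beta^2},\qquad\theta_2(t,o)=|\theta_1(t,o)|.
$$

Both functions take values in $(-1,1)$, and they have the same square. By Lemma 1, the two models have the same manifest distribution.

Checking the cases $t=o$ and $t\ne o$ gives their joint distributions:

$$
\Pr\nolimits_1(v,t,o)=2^{-|\mathbb V|}\cdot\frac{1+\beta\chi t}{2}\cdot\frac{1+\beta\chi o}{2},
$$

$$
\Pr\nolimits_2(v,t,o)=2^{-|\mathbb V|}(1+\beta\chi)\cdot\frac12\cdot\frac{1+\beta\chi to}{2}.
$$

In each line, the three factors are $\Pr(v)$, $\Pr(t\mid v)$ and $\Pr(o\mid t,v)$. In the first model, the last factor does not depend on $t$, so (5) gives $\Delta=0$. In the second, (5) gives $\Delta=\beta\,\mathbb E_2[\chi]=\beta^2$. ∎
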